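# A Slope-and-Jump Theorem for the Infinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** The slope theorems of Gomory and Johnson (one row), Cornuéjols and Molinaro (two rows) and Basu, Hildebrand, Köppe and Molinaro ($m$ rows) apply only to continuous functions. We extend them to discontinuous piecewise linear functions by counting each jump direction as one more slope. Consider a genuinely $m$-dimensional minimal function with at most $m+1$ slopes and jump directions in total. We prove that it is a facet if its jump set contains no translate of a certain subspace determined by the jump directions, or if it has one slope and all its jumps have the same height. For linearly independent jump directions, we also show that the count alone forces a facet exactly when the cone they generate contains no nonzero integer vector.

**Keywords** Integer Programming, Cutting Planes, Infinite Relaxation, Slope Theorems, Discontinuous Valid Functions

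**Mathematics Subject Classification** 90C10

## 1 Introduction

Take $m$ rows $x=f+\sum_j r^js_j$ of a simplex tableau of a pure integer program. Dropping the sign constraints on the basic variables $x$ leads to Gomory's corner polyhedron [9]. Allowing one variable for every possible column then gives the *infinite relaxation* of Gomory and Johnson [10]:

$$f+\sum_{r\in\mathbb R^m}rs_r\in\mathbb Z^m,\qquad s:\mathbb R^m\to\mathbb Z_+\ \text{ has finite support.}\tag{IR}$$

Throughout, $f\notin\mathbb Z^m$.

**Valid functions.** A function $\pi:\mathbb R^m\to\mathbb R_+$ is *valid* if $\sum_r\pi(r)s_r\ge1$ for all solutions $s$ of (IR). Evaluating it at the columns $r^j$ produces a cut for the integer program.

**Minimal functions, extreme functions and facets.** A valid function $\pi$ is *minimal* if no other valid function lies below it, and *extreme* if it is not the midpoint of two distinct valid functions. It is a *facet* if no other valid function is tight at all the solutions where $\pi$ is tight. Facets are extreme [4], and extreme functions are minimal.

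**Theorem 1 (Gomory and Johnson [10])** *A function $\pi\ge0$ is a minimal valid function if and only if $\pi(0)=0$ and $\pi$ is periodic modulo $\mathbb Z^m$, subadditive, and symmetric in the sense that $\pi(x)+\pi(-f-x)=1$ for all $x$.*

In particular, minimal functions take values in $[0,1]$ and satisfy $\pi(-f)=1$.

Facets are much harder to recognize, and the best known general criteria count slopes. For $m=1$, every continuous piecewise linear minimal function with two slopes is a facet [10,11]. Cornuéjols and Molinaro [6] proved the same for $m=2$ and continuous functions with three slopes and three boundary directions. Both results are contained in the next one. A function is *genuinely $m$-dimensional* if there is no nonzero direction along which it is constant.

**Theorem 2 (Basu, Hildebrand, Köppe and Molinaro [4])** *A minimal valid function that is continuous, piecewise linear and genuinely $m$-dimensional, with at most $m+1$ slopes, is a facet.*

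Discontinuous functions also give strong cuts. In one row they were studied by Letchford and Lodi [14] and by Dey, Richard, Li and Miller [8]. Köppe and Zhou [12] showed that a discontinuous piecewise linear function can be extreme without being a facet. We know of no slope theorem for discontinuous functions in several rows. Continuity cannot simply be deleted from Theorem 2: Section 6 contains a counterexample in the plane with a single slope.

**Our results.** An upward jump across a hyperplane with normal $n$ is a limit of ramps with gradient $Mn$, as $M\to\infty$. This suggests counting $n$ as a slope at infinity. We say that $\pi$ has *jump directions* $N$ if it never jumps upward along a vector $v$ with $n\cdot v\le0$ for all $n\in N$. Its *slopes* must account for its affine pieces of every dimension. Its *jump set* is the closure of its set of discontinuities. Section 2 gives the formal definitions.

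**Theorem 3 (Slope-and-Jump Theorem)** *Let $\pi:\mathbb R^m\to\mathbb R$ be a minimal valid function that is piecewise linear and genuinely $m$-dimensional, with slopes $G$ and jump directions $N$, where $|G|+|N|\le m+1$. Let $V$ be the orthogonal complement of $\operatorname{cone}(N)\cap\mathbb Z^m$. Suppose that*

*(i) the jump set of $\pi$ contains no translate of $V$, or*

*(ii) $|G|=1$ and all jumps of $\pi$ have the same height.*

*Then $\pi$ is a facet.*

Theorem 2, and with it the 3-Slope Theorem of [6], is the case $N=\emptyset$. In the plane there are two new cases. A function with two slopes and one jump direction is a facet whenever its jump set contains no line. A function with one slope and two jump directions is a facet whenever its jumps have the same height. Section 5.2 gives explicit examples for every $m$ and every way of dividing $m+1$ between slopes and jump directions with at least one slope.

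If $\operatorname{cone}(N)$ contains no nonzero integer vector, then $V=\mathbb R^m$ and (i) holds automatically. For $|N|<m$ this is true of almost every $N$. Our second result shows that for all other jump directions some additional condition is needed. Its assumption of linear independence always holds in the setting of Theorem 3 (Lemma 3).

**Theorem 4** *Fix $f\notin\mathbb Z^m$ and a linearly independent set $N\subseteq\mathbb R^m$. Let $\mathcal F$ consist of the minimal valid functions that are piecewise linear and genuinely $m$-dimensional, with jump directions $N$ and at most $m+1-|N|$ slopes. Then $\mathcal F$ is nonempty. If $\operatorname{cone}(N)\cap\mathbb Z^m=\{0\}$, every member of $\mathcal F$ is a facet. Otherwise some member of $\mathcal F$ is not extreme.*

As in [4,6,11], we consider a minimal function $\theta$ that inherits the additivity relations of $\pi$, and use these relations to carry information away from the origin. The earlier proofs then solve a linear system for the gradients of $\theta$. With jumps present, gradients no longer determine a function. We instead subtract a suitable multiple of $\pi$ from $\theta$ and study the subspace of directions along which the difference is constant. A density argument and linear programming duality show that this subspace is all of $\mathbb R^m$. For continuous functions, this gives a short proof of Theorem 2 without the Knaster–Kuratowski–Mazurkiewicz lemma used in [4].

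Two ingredients have one-row precedents. One-sided continuity at the origin was exploited in [8], and irrationality was used to force extremality in [3].

## 2 Notation and Definitions

For $\varphi:\mathbb R^m\to\mathbb R$, let $E(\varphi)=\{(x,y):\varphi(x)+\varphi(y)=\varphi(x+y)\}$. We call $\varphi$ *constant along* $v$ if $\varphi(x+tv)=\varphi(x)$ for all $x\in\mathbb R^m$ and $t\in\mathbb R$. Such vectors $v$ form a subspace. Periodicity always refers to $\mathbb Z^m$.

**Piecewise linear functions.** A *cell* is the relative interior of a nonempty convex polyhedron of any dimension. A function on an affine subspace $A$ is *piecewise linear* if $A$ can be partitioned into cells, with finitely many meeting each bounded set, so that the function is affine on each cell. Continuity is not required.

This class is closed under sums, minima, maxima and restriction to affine subspaces. Some cell has the dimension of $A$. Hence a piecewise linear function on $\mathbb R^m$ is affine on a nonempty relatively open part of every affine subspace.

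**Slopes and jump directions.** For a piecewise linear $\varphi$, define its *drops* at $x$ along $v$ by

$$D_v^-\varphi(x)=\lim_{t\downarrow0}\varphi(x-tv)-\varphi(x),\qquad D_v^+\varphi(x)=\varphi(x)-\lim_{t\downarrow0}\varphi(x+tv).$$

If both vanish, $\varphi$ is *continuous at $x$ along $v$*.

**Definition 1** Let $G,N\subseteq\mathbb R^m$ be finite, and put $C=\{v:n\cdot v\le0\text{ for all }n\in N\}$.

- $\varphi$ has *slopes* $G$ if its cells can be chosen so that, on each cell, $\varphi(x)-g\cdot x$ is constant for some $g\in G$.
- $\varphi$ has *jump directions* $N$ if $D_v^-\varphi(x)\ge0$ and $D_v^+\varphi(x)\ge0$ for all $x$ and all $v\in C$.
- *All jumps of $\varphi$ have the same height* $J>0$ if $(D_v^-\varphi(x),D_v^+\varphi(x))\in\{(0,0),(J,0),(0,J)\}$ for all $x$ and all $v\in C$.

Since $D^{\pm}_{-v}=-D_v^{\mp}$, a function with jump directions $N$ is continuous along $v$ whenever $v,-v\in C$.

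**Integration along lines.** Let $\varphi$ have slopes $G$ and jump directions $N$. Given $x$ and $v$, there are $g,g'\in G$ such that, for all small $t>0$,

$$\begin{aligned}\varphi(x+tv)&=\varphi(x)-D_v^+\varphi(x)+t\,g\cdot v,\\ \varphi(x-tv)&=\varphi(x)+D_v^-\varphi(x)-t\,g'\cdot v.\end{aligned}\tag{1}$$

**Lemma 1** *For all $x$ and all $v\in C$, we have $\varphi(x+v)\le\varphi(x)+\max_{g\in G}g\cdot v$.*

*Proof* On $[0,1]$, the function $t\mapsto\varphi(x+tv)$ has finitely many pieces. Each has derivative $g\cdot v$ for some $g\in G$, and the function never jumps upward. ∎

**Rational subspaces.** A subspace is *rational* if it is spanned by integer vectors. Its orthogonal complement is then rational too. Write $\widehat W$ for the smallest rational subspace containing a subspace $W$. We use the following standard form of Kronecker's approximation theorem.

**Lemma 2** *The set $W+(\widehat W\cap\mathbb Z^m)$ is dense in $\widehat W$. If $W=\mathbb Rv$, the same is true of $\mathbb R_+v+(\widehat W\cap\mathbb Z^m)$.*

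## 3 Structural Properties of Functions with Slopes and Jumps

In this section $\pi$ is minimal, piecewise linear and genuinely $m$-dimensional. It has slopes $G=\{g_1,\dots,g_a\}$ and jump directions $N=\{n_1,\dots,n_b\}$, with $a+b\le m+1$.

We first show that slopes and jump directions together behave like the slopes of a continuous function; compare [6, Lemma 8] and its generalization in [4]. This gives directions $d_i$ along which $\pi$ has two slopes, and directions $e_j$ along which it has one.

**Lemma 3** *We have $a+b=m+1$. There are positive numbers $\alpha_1,\dots,\alpha_a,\beta_1,\dots,\beta_b$ with $\sum_i\alpha_i=1$, and vectors $d_1,\dots,d_a,e_1,\dots,e_b$, such that*

$$g_l\cdot d_i=\frac{\delta_{li}}{\alpha_i}-1,\qquad n_l\cdot d_i=0,\qquad g_l\cdot e_j=\beta_j,\qquad n_l\cdot e_j=-\delta_{lj}\tag{2}$$

*for all indices. In particular, $N$ is linearly independent. Every $x\in\mathbb R^m$ satisfies*

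$$x=\sum_i\alpha_i(g_i\cdot x)\,d_i-\sum_j(n_j\cdot x)\,e_j.\tag{3}$$

*Proof* Suppose that some $v\ne0$ has nonpositive inner product with every vector of $G$ and $N$. Lemma 1 gives $\pi(tv)=0$ for $t\ge0$. Let $A=\widehat{\mathbb Rv}$. Then $\pi$ vanishes on $Z=\mathbb R_+v+(A\cap\mathbb Z^m)$, which is dense in $A$.

The function $\pi$ is affine on some nonempty relatively open set $O\subseteq A$, so it vanishes on $O$. For any $x\in A$, the set $x-O$ meets $Z$. Thus $x\in O+Z$, and subadditivity gives $\pi(x)=0$. Hence $\pi(tv)=0$ for all real $t$. By subadditivity again, $\pi$ is constant along $v$, a contradiction.

By Farkas' lemma, $G$ and $N$ therefore generate $\mathbb R^m$ as a cone. Writing $-\sum_ig_i-\sum_jn_j$ as a nonnegative combination of these vectors yields

$$\sum_i\alpha_ig_i+\sum_j\beta_jn_j=0$$

with all coefficients positive. Scale so that $\sum_i\alpha_i=1$.

The map $T(x)=(g_1\cdot x,\dots,g_a\cdot x,n_1\cdot x,\dots,n_b\cdot x)$ is injective. Its image lies in the hyperplane orthogonal to $(\alpha,\beta)$, which has dimension $a+b-1\le m$. So $a+b=m+1$ and $T$ maps onto this hyperplane. The values prescribed in (2) lie in the hyperplane, and hence define $d_i$ and $e_j$. The two sides of (3) have the same image under $T$. ∎

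Note that $\pm d_i\in C$ and $e_j\in C$. For $v\in C$, the conditions $\pi\ge0$ and $\pi(0)=0$ force $D_v^+\pi(0)=0$. By (1),

$$t\mapsto\pi(tv)\text{ is linear for small }t\ge0,\text{ for every }v\in C.\tag{4}$$

Next we collect the additivity relations that the proof will use. Call a direction $d$ *tight* if for every $x$ there is $\epsilon>0$ such that

$$\pi(x+td)-\pi(x)\in\{\pi(td),\,-\pi(-td)\}\qquad\text{for }|t|<\epsilon.$$

The two alternatives say that $(x,td)\in E(\pi)$ and that $(x+td,-td)\in E(\pi)$, respectively.

**Lemma 4** *In the following statements, $t>0$ is sufficiently small.*

*(a) Let $a\ge2$ and $\sigma_i=1/\alpha_i-1>0$. Then $\pi(td_i)=\sigma_it$ and $\pi(-td_i)=t$, and $d_i$ is tight. For $i\ne l$, $(td_i,td_l)\notin E(\pi)$.*

*(b) We have $\pi(te_j)=\beta_jt$. If $\pi$ is continuous at $x$ along $e_j$, then $(x,te_j)$ and $(x-te_j,te_j)$ belong to $E(\pi)$.*

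*(c) Let $a=1$, and let all jumps have the same height $J$. Then $\pi(-te_j)=J-\beta_jt$, and $e_j$ is tight. For $j\ne l$, $(-te_j,-te_l)\notin E(\pi)$.*

*Proof* (a) On every line parallel to $d_i$, the function $\pi$ is continuous with derivatives in $\{\sigma_i,-1\}$. Nonnegativity determines which of them occurs on each side of the origin. Tightness then follows from (1). By Lemma 1,

$$\pi(td_i+td_l)\le t(\max\{\sigma_i,\sigma_l\}-1)<\pi(td_i)+\pi(td_l).$$

(b) This follows from (1) and (4), since $g\cdot e_j=\beta_j$ for every $g\in G$.

(c) Let $v$ be $e_j$ or $e_j+e_l$. Then $\pi(-tv)=D_v^-\pi(0)-t\,g_1\cdot v$ and $g_1\cdot v>0$. Nonnegativity forces $D_v^-\pi(0)=J$. This gives the formula for $\pi(-te_j)$, and also

$$\pi(-te_j)+\pi(-te_l)-\pi(-te_j-te_l)=J.$$

By (1), the difference $\pi(x+te_j)-\pi(x)$ is either $\beta_jt=\pi(te_j)$ or $\beta_jt-J=-\pi(-te_j)$. Likewise, $\pi(x-te_j)-\pi(x)$ is either $J-\beta_jt=\pi(-te_j)$ or $-\beta_jt=-\pi(te_j)$. Thus $e_j$ is tight. ∎

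The last lemma of this section says that jumps along vectors of $C$ cannot cancel.

**Lemma 5** *Let $u,v\in C$. If $\pi$ is continuous at $x$ along $u+v$, then it is continuous at $x$ along $u$.*

*Proof* By Lemma 1 there is a constant $K$ such that, for all $t>0$,

$$\begin{aligned}\pi(x+t(u+v))-Kt&\le\pi(x+tu)\le\pi(x)+Kt,\\ \pi(x)-Kt&\le\pi(x-tu)\le\pi(x-t(u+v))+Kt.\end{aligned}$$

Now let $t\downarrow0$. ∎

## 4 Uniqueness Theorem

Call $\theta:\mathbb R^m\to\mathbb R$ *compatible* with $\pi$ if it is bounded and periodic, $E(\pi)\subseteq E(\theta)$, and (4) holds with $\theta$ in place of $\pi$. The compatible functions form a vector space containing $\pi$, and they all vanish at the origin.

**Theorem 5 (Uniqueness Theorem)** *If $\pi$ satisfies the hypotheses of Theorem 3, then every function compatible with $\pi$ is a scalar multiple of $\pi$.*

### 4.1 Proof of the Uniqueness Theorem

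Let $\theta$ be compatible with $\pi$. We begin with an outline. Along each tight direction of Lemma 4, subtracting a multiple of $\pi$ removes the kink or jump of $\theta$ at the origin, and tightness then removes it everywhere. This settles case (ii). In case (i) it takes care of the $d_i$. For the $e_j$, we bypass each jump by moving along directions where the difference is already known to be constant.

**Lemma 6** *Let $d$ be tight and let $\chi$ be compatible with $\pi$. If $\chi(td)=ct$ for all small $|t|$, then $\chi$ is constant along $d$.*

*Proof* For every $x$, either alternative in the definition of tightness gives $\chi(x+td)-\chi(x)=ct$ for small $|t|$. Hence $t\mapsto\chi(x+td)-ct$ is locally constant on $\mathbb R$, and so is constant. Since $\chi$ is bounded, $c=0$. ∎

**Lemma 7** *If $a\ge2$, there is $\lambda$ such that $\theta-\lambda\pi$ is constant along every $d_i$. If (ii) holds, there is $\lambda$ such that $\theta-\lambda\pi$ is constant along every $e_j$.*

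*Proof* Let $a\ge2$ and fix $i$. Since $\pm d_i\in C$, there are $p,q$ with $\theta(td_i)=pt$ and $\theta(-td_i)=qt$ for small $t\ge0$. Put $\lambda_i=(p+q)/(\sigma_i+1)$. By Lemma 4(a),

$$(\theta-\lambda_i\pi)(td_i)=(p-\lambda_i\sigma_i)t\qquad\text{for small }|t|.$$

By Lemma 6, $\theta-\lambda_i\pi$ is constant along $d_i$.

Now assume (ii) and fix $j$. Let $\theta(te_j)=pt$ for small $t\ge0$. For small $t>s>0$, Lemma 4 shows that $(-te_j,(t-s)e_j)\in E(\pi)$. Thus $\theta(-te_j)+pt$ has the same value $J'$ for all small $t>0$. With $\lambda_j=J'/J$, we obtain

$$(\theta-\lambda_j\pi)(te_j)=(p-\lambda_j\beta_j)t\qquad\text{for small }|t|.$$

By Lemma 6, $\theta-\lambda_j\pi$ is constant along $e_j$.

It remains to compare the multipliers. Suppose that $\theta-\lambda\pi$ is constant along $u$ and $\theta-\lambda'\pi$ is constant along $v$. Both functions vanish at $0$, so both are additive at the pair $(u,v)$. The same is then true of their difference $(\lambda'-\lambda)\pi$. If $(u,v)\notin E(\pi)$, it follows that $\lambda=\lambda'$. Parts (a) and (c) of Lemma 4 supply such a pair for any two distinct indices. ∎

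Under (ii) we have $b=m$, and the $e_j$ form a basis by (2). Lemma 7 then gives $\theta=\lambda\pi$.

From now on assume (i). Then $a\ge2$. Indeed, if $a=1$, then $\operatorname{cone}(N)$ is full-dimensional and $V=\{0\}$. Condition (i) would make $\pi$ continuous with one slope, hence linear, which is impossible.

Take $\lambda$ from Lemma 7 and put $\chi=\theta-\lambda\pi$. Let $W$ be the subspace of directions along which $\chi$ is constant. It contains every $d_i$.

**Lemma 8** *Fix $j$. Suppose that every translate of $\widehat W$ has a nonempty relatively open subset at whose points $\pi$ is continuous along $e_j$. Then $e_j\in W$.*

*Proof* Let $\chi(te_j)=ct$ for small $t\ge0$, and take any $x$. By Lemma 2, there is $x'\in x+W+\mathbb Z^m$ at which $\pi$ is continuous along $e_j$. Lemma 4(b) gives

$$\chi(x'+te_j)=\chi(x')+ct\qquad\text{for small }|t|.$$

Since $\chi$ is invariant under translation by $W+\mathbb Z^m$, the same identity holds at $x$. As in Lemma 6, $\chi$ is constant along $e_j$. ∎

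Let $I=\{j:e_j\notin W\}$, and suppose for a contradiction that $I\ne\emptyset$.

We first claim that no nontrivial nonnegative combination of $\{e_j\}_{j\in I}$ belongs to $\widehat W$. Suppose that $u=\sum_{j\in I}c_je_j\in\widehat W$, with all $c_j\ge0$ and some $c_l>0$. Every translate of $\widehat W$ has a nonempty relatively open subset on which $\pi$ is affine. At the points of this subset, $\pi$ is continuous along $u$. Lemma 5, applied to $c_le_l$ and $u-c_le_l$, shows that it is also continuous there along $e_l$. Lemma 8 gives $e_l\in W$, contrary to $l\in I$. This proves the claim.

Next we show that $V\subseteq\widehat W$. Let $U=\widehat W^\perp$. By the claim, no nontrivial nonnegative combination of the projections of $\{e_j\}_{j\in I}$ onto $U$ is zero. By Gordan's theorem of the alternative, the relatively open cone

$$Q=\{w\in U:w\cdot e_j<0\text{ for all }j\in I\}$$

is nonempty. Since $U$ is rational, the integer vectors of $Q$ span $U$. Each $w\in Q$ is orthogonal to every $d_i$ and to every $e_j$ with $j\notin I$. Taking the inner product of (3) with $w$, for all $x$, gives

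$$w=\sum_{j\in I}(-w\cdot e_j)\,n_j\in\operatorname{cone}(N).$$

Thus $U$ is spanned by integer vectors of $\operatorname{cone}(N)$, and $V\subseteq U^\perp=\widehat W$.

By (i), no translate of $\widehat W$ lies in the jump set. The jump set is closed, so every such translate has a nonempty relatively open subset consisting of points of continuity of $\pi$. Lemma 8 now gives $e_j\in W$ for all $j$, contradicting $I\neq\emptyset$.

Therefore $W$ contains all the $d_i$ and all the $e_j$. By (3), $W=\mathbb R^m$. Hence $\chi=0$, and Theorem 5 is proved. ∎

## 5 The Slope-and-Jump Theorem

Two known results connect Theorem 5 to facets. Both go back to Gomory and Johnson [11]. The versions below are proved in [1] and in [4,6], respectively.

**Lemma 9 (Interval Lemma)** *Let $\varphi:\mathbb R\to\mathbb R$ be bounded, and let $A,B$ be compact intervals of positive length. If $\varphi(s)+\varphi(t)=\varphi(s+t)$ for all $s\in A$ and $t\in B$, then $\varphi$ is affine on each of $A$, $B$ and $A+B$, with a common slope.*

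**Theorem 6 (Facet Theorem)** *A minimal valid function $\pi$ is a facet if it is the only minimal valid function $\theta$ with $E(\pi)\subseteq E(\theta)$.*

### 5.1 Proof of Theorem 3

Let $\theta$ be minimal with $E(\pi)\subseteq E(\theta)$. By Theorem 1, it is bounded and periodic and vanishes at $0$.

Take $v\in C$. By (4), $t\mapsto\pi(tv)$ is linear on some interval $[0,2\epsilon]$. Hence $\theta(sv)+\theta(tv)=\theta((s+t)v)$ for $s,t\in[0,\epsilon]$. By the Interval Lemma, $t\mapsto\theta(tv)$ is linear on $[0,\epsilon]$.

Thus $\theta$ is compatible with $\pi$, and Theorem 5 gives $\theta=\lambda\pi$. Evaluating at $-f$ shows that $\lambda=1$. The Facet Theorem completes the proof. ∎

### 5.2 Examples

Define two periodic functions on $\mathbb R$ by

$$\gamma(t)=2\operatorname{dist}(t,\mathbb Z),\qquad \ell(t)=\begin{cases}2t&0\le t\le\frac12,\\2t-1&\frac12<t<1.\end{cases}$$

Both are minimal for $f=1/2$. The first is Gomory's mixed integer function, and the second is the strong fractional function of [14]. For $\eta\in\{\gamma,\ell\}$ and a function $\varphi$ that is minimal for $f'\in\mathbb R^{m-1}$, put

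$$(\eta\diamond\varphi)(x,y)=\tfrac15\varphi(y)+\tfrac45\,\eta\big(x-\tfrac18\varphi(y)\big),\qquad (x,y)\in\mathbb R\times\mathbb R^{m-1}.$$

Up to the choice of weights and coordinates, this is the sequential merge of Dey and Richard [7]. Repeated merging with Gomory's function was also used in [2].

The merge is nonnegative, periodic, zero at the origin, and symmetric for $f=(-5/8,f')$. It can be written as

$$\tfrac85\Big(x-h\big(x-\tfrac18\varphi(y)\big)\Big),\qquad\text{where } h(t)=t-\tfrac12\eta(t).$$

Since $h$ is nondecreasing and superadditive, the merge is subadditive, and hence minimal. If $\varphi$ vanishes only at integer points, so does the merge, which is then genuinely $m$-dimensional. Now let $\varphi$ have slopes $G$ and jump directions $N$.

- The function $\gamma\diamond\varphi$ has slopes $(8/5,0)$ and $(-8/5,2g/5)$ for $g\in G$. Its jump directions are $(0,n)$ for $n\in N$, so $V$ contains the $x$-axis. It equals $8x/5$ on the slab $1/8<x<1/2$, and therefore satisfies (i).
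- If $\varphi$ is continuous, then $\ell\diamond\varphi$ has the single slope $(8/5,0)$ and jump directions $(-1,g/8)$ for $g\in G$. Here $h$ is a step function whose jumps are all one-sided and of height $1/2$. Therefore (ii) holds.

Fix $a,b\ge1$. If $b\geq2$, start from $\gamma$, merge $b-2$ times with $\gamma$, and then merge once with $\ell$. If $b=1$, start from $\ell$. In either case, finish by merging $a-1$ times with $\gamma$. By Theorem 3, the result is a facet in $m=a+b-1$ rows with $a$ slopes and $b$ jump directions. Using only $\gamma$ gives the case $b=0$. In the plane, the two discontinuous examples are $\gamma\diamond\ell$ and $\ell\diamond\gamma$.

## 6 Tightness and Counterexamples

For $f=(1/2,1/2)$, consider the functions

$$\tfrac12\gamma(x)+\tfrac12\ell(y)\qquad\text{and}\qquad\tfrac12\ell(x)+\tfrac12\ell(y).$$

Both are minimal and genuinely 2-dimensional, and neither is extreme.

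The first has two slopes and one jump direction, and its jump set consists of whole lines. All its jumps have height $1/2$. Thus (i) cannot be omitted, and (ii) does not extend to two slopes.

The second has one slope and two jump directions. Its jumps have height $1/2$ across edges, but height $1$ diagonally through the origin. Thus the height condition in (ii) is needed, and it must also be imposed at corners.

To treat arbitrary jump directions, we use the following construction. Its proof is in Appendix A.

**Lemma 10** *Let $f$, $N$ and $\mathcal F$ be as in Theorem 4, and let $\delta>0$. There is $\pi\in\mathcal F$ that vanishes only on $\mathbb Z^m$ and satisfies*

$$\pi(x)<2/5\quad\Longrightarrow\quad x\in\mathbb Z^m+\{v\in C:|v|<\delta\}.$$

*Proof of Theorem 4* Lemma 10 shows that $\mathcal F\ne\emptyset$. If $\operatorname{cone}(N)\cap\mathbb Z^m=\{0\}$, then $V=\mathbb R^m$. A full-dimensional cell is disjoint from the jump set, so (i) holds for every member of $\mathcal F$, and Theorem 3 applies.

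Now let $w\ne0$ be an integer vector in $\operatorname{cone}(N)$. Let $\tau\in[0,1)$ be the fractional part of $w\cdot f$. Define a periodic function $\xi:\mathbb R\to\mathbb R$ by

$$\xi(t)=t\ \text{ for }\ \frac{\tau-1}2<t<\frac{\tau+1}2,\qquad\xi\Big(\frac{\tau+1}2\Big)=\frac\tau2.$$

It has slope $1$ and only downward jumps. Moreover,

$$\xi\ge\frac{\tau-1}2,\qquad\xi(t)+\xi(\tau-t)=\tau,\qquad \xi(t+s)\le\xi(t)+s=\xi(t)+\xi(s)\ \text{ for }0\le s<\tfrac12.\tag{5}$$

Take $\pi$ from Lemma 10 with $\delta=1/(2|w|)$, and put

$$F(x)=10\pi(x)+\xi(-w\cdot x).$$

Then $F$ is periodic, $F(0)=0$, and $F(x)+F(-f-x)=10+\tau$. So $F$ is subadditive if and only if

$$F(x)+F(y)+F(z)\ge10+\tau\qquad\text{whenever }x+y+z=-f.\tag{6}$$

If $\pi(x),\pi(y),\pi(z)\ge2/5$, the left side is at least $12+3(\tau-1)/2>10+\tau$.

Otherwise, say $\pi(x)<2/5$. Then $x$ is congruent modulo $\mathbb Z^m$ to some $v\in C$ with $|v|<\delta$, and so $0\le-w\cdot v<1/2$. By (5) and the subadditivity of $\pi$,

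$$F(x)+F(y)\ge F(x+y)=10+\tau-F(z).$$

This proves (6). A bounded subadditive function is nonnegative, since $F(x)\ge F(kx)/k$ for every positive integer $k$. By Theorem 1, $\pi'=F/(10+\tau)$ is minimal.

We have $\pi'\neq\pi$. Otherwise $\xi(-w\cdot x)=\tau\pi(x)$ for all $x$, whereas $\xi$ takes negative values. Hence $\pi''=(\pi+\pi')/2$ is minimal and not extreme.

Finally, $\pi''(x)=c_1\pi(x)+c_2\xi(-w\cdot x)$ with $c_1,c_2>0$. Its slopes are $c_1g-c_2w$, where $g$ runs over the slopes of $\pi$. It has jump directions $N$, because $-w\cdot v\ge0$ for $v\in C$. Since $\pi''\ge\pi/2$, it vanishes only on $\mathbb Z^m$ and is genuinely $m$-dimensional. Thus $\pi''\in\mathcal F$. ∎

## 7 Conclusions

The bound $m+1$ of the slope theorems extends to discontinuous piecewise linear functions when jump directions are counted together with slopes. The count alone suffices exactly when the cone of jump directions avoids the nonzero integer vectors. In the remaining cases, either condition of Theorem 3 is sufficient.

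We have not characterized the facets among functions that fail both conditions. The first case to understand is that of two rows, two slopes and a jump set containing whole lines.

## A Proof of Lemma 10

Taking minima of translates of a sublinear function is the fill-in procedure of Gomory and Johnson [10]. Symmetric versions for continuous functions appear in [5,13]. Here the sublinear function may be infinite and its data may be irrational, so we obtain symmetry by taking medians.

**Staircases.** Let $a=m+1-|N|$. Extend $N$ to a basis by vectors $g_2,\dots,g_a$, and let $g_1$ be minus the sum of this basis. Put $G=\{g_1,\dots,g_a\}$ and

$$\psi(v)=\begin{cases}\max_ig_i\cdot v&v\in C,\\+\infty&v\notin C.\end{cases}$$

The function $\psi$ is subadditive. Since $G$ and $N$ generate $\mathbb R^m$ as a cone, there is $\kappa>0$ with $\psi(v)\ge\kappa|v|$ for all $v$. After multiplying $G$ by a large scalar, we may assume that $\kappa\delta\ge1$ and $\kappa\operatorname{dist}(f,\mathbb Z^m)\ge1$. On the nonempty open cone

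$$C_1=\{v:n\cdot v<0\text{ for }n\in N,\ \ g_i\cdot v<0\text{ for }i\ge2\},$$

we have $\psi(v)=g_1\cdot v$.

Call $\varphi:\mathbb R^m\to\mathbb R$ a *staircase* if it is periodic, piecewise linear with slopes $G$, and satisfies $\varphi(x+v)\le\varphi(x)+\psi(v)$ for all $x,v$. A staircase has jump directions $N$. Staircases are closed under translation, addition of constants, minima and maxima. Hence they are closed under the pointwise median of three functions. They are also closed under the involution

$$\varphi^*(x)=1-\varphi(-f-x),$$

which commutes with medians. A function $\varphi$ is symmetric exactly when $\varphi=\varphi^*$.

Let $\rho(x)=\min_{w\in\mathbb Z^m}\psi(x+w)$. The cone $C$ contains an integer translate of the unit cube, so $\rho$ is bounded. Since $\psi(v)\ge\kappa|v|$, only finitely many $w$ matter on any bounded set. It follows that $\rho$ is a staircase. It vanishes exactly on $\mathbb Z^m$, and $\rho(-f)\ge1$. By periodicity, every staircase $\varphi$ satisfies

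$$\varphi(x+y)\le\varphi(y)+\rho(x).\tag{7}$$

In particular $\rho(x)+\rho(-f-x)\ge\rho(-f)\ge1$, that is, $\rho^*\le\rho$.

**Local symmetry.** Fix $x_0\in\mathbb R^m$ and let $\Lambda=\{x_0,-f-x_0\}+\mathbb Z^m$. Let $\epsilon>0$ be the least distance between distinct points of $\Lambda$. Choose $v\in C_1$ with $\psi(v)<\kappa\epsilon/2$, so that $|v|<\epsilon/2$. Consider the staircase

$$\varphi(x)=\tfrac12-\psi(v)+\min_{z\in\Lambda}\psi(x-z+v).$$

At $x=z+y$, with $z\in\Lambda$ and $y$ small, the term indexed by $z$ equals $g_1\cdot(v+y)<\kappa\epsilon/2$. Every other term exceeds $\kappa\epsilon/2$. Thus $\varphi(z+y)=\frac12+g_1\cdot y$. Applying this with $z=x_0$ and $z=-f-x_0$ shows that $\varphi=\varphi^*$ near $x_0$.

**Global symmetry.** By periodicity and the compactness of $[0,1]^m$, there are staircases $\varphi_1,\dots,\varphi_k$ such that every $x$ satisfies $\varphi_i(x)=\varphi_i^*(x)$ for some $i$. Define

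$$\omega_0=\rho,\qquad\omega_i=\operatorname{med}(\varphi_i,\varphi_i^*,\omega_{i-1})\quad(i=1,\dots,k).$$

Then $\omega_i^*=\operatorname{med}(\varphi_i,\varphi_i^*,\omega_{i-1}^*)$. So $\omega_i(x)=\omega_i^*(x)$ whenever $\varphi_i(x)=\varphi_i^*(x)$ or $\omega_{i-1}(x)=\omega_{i-1}^*(x)$. Consequently $\omega_k$ is a symmetric staircase.

The periodic set $\{\rho<1/10\}$ has nonempty interior, so its translates by some finite set $X$ cover $\mathbb R^m$. The staircase $u(x)=\frac12+\min_{z\in X}\rho(x-z)$ then takes values in $[1/2,3/5]$. Hence $\omega=\operatorname{med}(u,u^*,\omega_k)$ is a symmetric staircase with values in $[2/5,3/5]$.

**The minimal function.** Set

$$\pi=\operatorname{med}(\rho,\rho^*,\omega)=\min\{\rho,\max\{\rho^*,\omega\}\},$$

where the second equality uses $\rho^*\le\rho$. This is a symmetric staircase with $\pi\le\rho$. At every $x$, either $\pi(x)=\rho(x)$ or $\pi(x)\ge2/5$. So $\pi$ is nonnegative and vanishes exactly on $\mathbb Z^m$.

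By symmetry, $\pi$ is subadditive if $\pi(x)+\pi(y)+\pi(z)\ge1$ whenever $x+y+z=-f$. This is clear if all three values are at least $2/5$. Otherwise, say $\pi(x)=\rho(x)$. Then (7) gives

$$\pi(x)+\pi(y)\ge\pi(x+y)=1-\pi(z).$$

Thus $\pi$ is minimal and belongs to $\mathcal F$.

Finally, if $\pi(x)<2/5$, then $\pi(x)=\psi(v)$ for some $v\in C$ congruent to $x$ modulo $\mathbb Z^m$. This vector satisfies $|v|<2/(5\kappa)<\delta$, as required. ∎
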